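\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\xvec}{\mathbf{x}}
\newcommand{\Avec}{\mathbf{A}}
\newcommand{\Gvec}{\mathbf{G}}
\newcommand{\Hvec}{\mathbf{H}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{Weak disorder creates many stable rhythms\\ in a family of balanced neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study firing-rate networks of $N$ excitatory and inhibitory cells with balanced mean weights of order $1/\sqrt N$, reduced self-coupling, and Gaussian disorder of relative size $\epsilon$. Let the gain be $g=\epsilon^{-\beta}$ with $2<\beta<3$, far above the value at which the random weights alone would destabilize the rest state. We prove that if $\epsilon$ is small and fixed, then for all large $N$, with probability close to one, the network has many coexisting stable periodic orbits. Their number tends to infinity as $\epsilon\to0$. The orbits are labeled by the zeros of an explicit function of the row sums of the connectivity matrix. This function gives their periods and their stability, and it converges to a Gaussian analytic function, so the rhythms remain random in the large network limit. When the diagonal weights are also random, we show that orthogonally similar networks from the same ensemble have different periods, so the spectrum does not determine them. The main tool is a random norm in which the equations obey bounds independent of $N$.
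\end{abstract}

\noindent
\textbf{Key words:} balanced networks, Dale's Law, random matrices, limit cycles, Melnikov function\\

\noindent
\textbf{AMS subject classifications:} 34C25, 34F05, 37C27, 60B20, 92B20

\section{Introduction}
A neural circuit contains a very large number of cells, joined by connections whose individual strengths are largely accidental. Its collective activity is nevertheless often simple, and often rhythmic. To explain this, one has to say which features of a disordered connectivity matrix select the dynamics, and whether the selection survives as the network grows.

For unstructured networks the accepted answer is spectral. Sompolinsky, Crisanti and Sommers \cite{SCS} argued that a large network with centered Gaussian weights becomes chaotic as soon as the disc of eigenvalues destabilizes the rest state. Dale's Law complicates this picture. It gives each column of the matrix a mean of definite sign, and when excitation and inhibition balance, these means leave the bulk of the spectrum in place \cite{RA,Tao,AFM}. They do, however, amplify differences of order $1/\sqrt N$ between the two populations into inputs of order one. Simulations and formal mean field calculations show that the resulting activity can be coherent, and can depend on the realization of the weights \cite{dM,LS,HF}. Rigorous mean field theorems such as \cite{CT} concern weaker mean coupling and bounded time intervals, and do not identify attractors.

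Barreiro, Kutz and Shlizerman \cite{BKS} found a source of order in these networks. If self-coupling is reduced, then the network without disorder has limit cycles, which are organized by its permutation symmetry. In their simulations, oscillations survived enough disorder to make the spectrum look like that of a Gaussian matrix. Parker and Barreiro \cite{PB} carried the analysis of the symmetric network further. Both papers name the disordered network as the real goal and leave it open. The difficulty is uniformity in $N$. The symmetric cycles appear only at gains of order $\sqrt N$, and persistence of a hyperbolic orbit gives no control on how much disorder is allowed. It was therefore expected in \cite{BKS} that the phenomenon matters mainly for networks of moderate size.

In this paper we prove that, for weak disorder and a window of large gains, balanced networks with reduced self-coupling have stable rhythms at all large sizes. The disorder $\epsilon$ and the gain $g$ may be held fixed as $N\to\infty$. Up to logarithms, the window is $\epsilon^{-2}\ll g\ll\epsilon^{-3}$. In it, a typical network has many stable periodic orbits, and we determine their shape, their periods, and synchronous initial states that lead to them. These orbits are created by the disorder: at the same parameters, the rest state of the symmetric network has not yet lost stability. They are selected by the row sums of the connectivity matrix, through statistics that the spectrum does not determine.

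Section \ref{sec:model} states the results. Section \ref{sec:norm} constructs a norm that removes $N$ from the estimates. Section \ref{sec:reduced} uses it to reduce the network to a nearly one-dimensional return map, and Section \ref{sec:orbits} finds the orbits.

\section{Mathematical Model}\label{sec:model}
We consider the networks of \cite{BKS},
\begin{equation}\label{eq:net}
\dot\xvec=-\xvec+\Gvec\tanh(g\xvec),\qquad \sqrt N\,\Gvec=\Hvec+\epsilon\Avec .
\end{equation}
The first $fN$ cells are excitatory and the others are inhibitory; we only consider $N$ for which $fN$ is an integer. Cell $j$ has parameters $(\mu_j,\sigma_j,b_j)$, equal to $(\mu_E,\sigma_E,b_E)$ or $(\mu_I,\sigma_I,b_I)$ according to its type. The mean weights are
\[
\Hvec_{ij}=\mu_j\quad(i\ne j),\qquad \Hvec_{jj}=b_j\mu_j .
\]
The entries $\Avec_{ij}$, $i\neq j$, are independent centered Gaussians of variance $\sigma_j^2$. The diagonal of $\Avec$ may be zero, as in \cite{BKS}, or Gaussian like the other entries. Our results hold in both cases, except for Theorem \ref{thm:limit}(ii).

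Throughout, we fix $0<f<1$, $\sigma_E,\sigma_I>0$ and $\mu_E>0$. We assume that the network is \emph{balanced}, $f\mu_E+(1-f)\mu_I=0$, and that \emph{self-coupling is reduced}: $b_E,b_I\in[0,1]$ are not both equal to $1$. Define $\sigma,\mu>0$ and three scales by
\[
\sigma^2=\frac1N\sum_j\sigma_j^2,\quad \mu^2=\frac1N\sum_j(1-b_j)\mu_j^2,\qquad
\kappa=\frac{\mu}{\epsilon\sigma},\quad \nu=\frac1{g\epsilon\sigma},\quad \delta=\frac{\log\kappa}{\kappa^2}.
\]
The simulations in \cite{BKS} have $\sigma=1$ and $\mu=1.4$. The random part of $\Gvec$ has spectral radius close to $\epsilon\sigma$, so the transition of \cite{SCS} corresponds to $\nu=1$.

Put $u_j=\mu_j/\mu$, and let $a=\Gvec\One/(\epsilon\sigma)$ be the vector of normalized row sums. Our results are expressed through the function
\begin{equation}\label{eq:MN}
M_N(\rho)=-\frac1{2\sqrt N}\sum_{j=1}^N u_j\,\frac{\sinh(2\rho a_j)}{a_j},\qquad\rho>0,
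\end{equation}
which compares the row sums of excitatory cells with those of inhibitory cells. We use the normalized norms $\|v\|_p=(N^{-1}\sum_j|v_j|^p)^{1/p}$, and scalar functions act on vectors coordinatewise.

\subsection{Statement of results}

\begin{Theorem}\label{thm:many}
Fix $2<\beta<3$, an integer $k\geq1$, and $\eta>0$. There is an $\epsilon_0>0$ with the following property. If $0<\epsilon<\epsilon_0$ and $g=\epsilon^{-\beta}$, then for every $N\ge\epsilon^{-300}$, with probability at least $1-\eta$, the network \eqref{eq:net} has at least $k$ exponentially stable periodic orbits with distinct periods.
\end{Theorem}

The exponent $300$ has not been optimized. What matters is that there is no upper bound on $N$. To describe the orbits, we consider any sequence of parameters $(\epsilon,g,N)$ along which
\begin{equation}\label{eq:R}
\epsilon\to0,\qquad N\ge\epsilon^{-300},\qquad \frac{g\epsilon^2}{\log(1/\epsilon)}\to\infty .
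\end{equation}
For stability we also require
\begin{equation}\label{eq:S}
g\epsilon^3\log(1/\epsilon)\to0 .
\end{equation}
The last condition in \eqref{eq:R} says that $\nu\log\kappa=o(1/\kappa)$, and \eqref{eq:S} says that $\delta=o(\nu)$. In the next theorem, $O$ and $o$ are meant in probability.

\begin{Theorem}\label{thm:orbits}
Assume \eqref{eq:R}. Fix a compact interval $I\subset(0,\infty)$ and a point $\rho_0\in I$. With probability tending to one, the zeros of $M_N$ in $I$ are simple, and to each such zero $\rho_*$ there corresponds a periodic solution of \eqref{eq:net} with the following properties.
\begin{enumerate}
\item[(i)] Its minimal period is $P=(4\rho_*+o(1))/(g\epsilon\sigma)$, and $\xvec(t+P/2)=-\xvec(t)$. Moreover
\[
g\xvec(t)=m(t)\One+w(t)\,a+r(t),
\]
where $m$ and $w$ are scalar, $w$ is uniformly within $o(1)$ of a triangle wave between $\pm\rho_*$, and $\sup_t\|r(t)\|_2=O(\delta)$.
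\item[(ii)] If $M_N'(\rho_*)>0$, it is unstable.
\item[(iii)] If $M_N'(\rho_*)<0$ and \eqref{eq:S} holds, it is exponentially stable. All $N-1$ nontrivial Floquet exponents have real part at most $-1+o(1)$.
\item[(iv)] Suppose that \eqref{eq:S} holds and that the solution of $\dot\rho=M_N(\rho)$ starting at $\rho_0$ tends to $\rho_*$. Then the orbit attracts every solution that starts within Euclidean distance $\epsilon/g$ of the synchronous state
$\frac1{2g}\log\big(2\kappa^2(e^{2\rho_0^2}-1)\big)\One$.
\end{enumerate}
\end{Theorem}

Thus perturbations of a stable orbit eventually decay essentially as fast as they would in uncoupled cells, although $g\epsilon\sigma\to\infty$. The last theorem describes the zeros. Let $\mathcal O$ be the group of orthogonal matrices that fix $\One$ and preserve the excitatory and inhibitory coordinate subspaces.

\begin{Theorem}\label{thm:limit}
Assume \eqref{eq:R}.
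\begin{enumerate}
\item[(i)] $M_N$ converges in law, in $C^2$ on compact intervals, to
\begin{equation}\label{eq:M}
M(\rho)=\|u\|_2\int_0^\rho e^{2w^2}\sum_{k\ge1}\zeta_k\frac{(2w)^{2k}}{\sqrt{(2k)!}}\,dw,
\end{equation}
where the $\zeta_k$ are independent standard Gaussians. Almost surely the positive zeros of $M$ are simple, and there are infinitely many of them.
\item[(ii)] Suppose that $\Avec$ has a Gaussian diagonal. Let $O$ be uniformly distributed on $\mathcal O$, independent of $\Avec$. Then $\tilde\Gvec=O\Gvec O^T$ has the same law as $\Gvec$. The functions \eqref{eq:MN} of the two networks converge jointly to a pair $(M,\tilde M)$ which almost surely has no common positive zero.
\end{enumerate}
\end{Theorem}

The law of the zeros of $M$ does not depend on any parameter of the model. In (ii), the two networks have the same eigenvalues, singular values and pseudospectra, and yet the orbits given by Theorem \ref{thm:orbits} have different periods at leading order.

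\subsection{Some preliminary analysis: the row sums}
Let $Z$ be an $N\times N$ matrix of independent standard Gaussians, chosen so that $\Avec_{ij}=\sigma_jZ_{ij}$ for every random entry of $\Avec$. Set
\[
\Sigma=\diag(\sigma_j/\sigma),\qquad W=\frac{Z\Sigma}{\sqrt N},\qquad B=W+\frac{\Delta}{\sqrt N},\qquad \Lambda v=\frac{u^Tv}{\kappa\sqrt N}.
\]
Here $\Delta$ is diagonal, with $\Delta_{jj}=-\kappa(1-b_j)u_j-Z_{jj}\Sigma_{jj}$; the last term is omitted if $\Avec$ has a Gaussian diagonal. In the variables $y=g\xvec$ and $\tau=t/\nu$, Eqn.~\eqref{eq:net} becomes
\begin{equation}\label{eq:y}
y'=-\nu y+\kappa^2(\Lambda\tanh y)\One+B\tanh y .
\end{equation}
Balance means that $\Lambda\One=0$. Hence $a=B\One=\xi+\Delta\One/\sqrt N$, where $\xi=W\One$ has independent standard Gaussian entries.

We will use the addition formula in the form
\begin{equation}\label{eq:h}
\tanh(m+v)=s+(1-s^2)h(s,v),\qquad s=\tanh m,\qquad h(s,v)=\frac{\tanh v}{1+s\tanh v}.
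\end{equation}
For $0\le s\le1$ we have $1+s\tanh v\ge\max(1-s,e^{-2|v|})$. Each differentiation raises the power of this denominator by at most one. Therefore every partial derivative of order $k\geq0$ satisfies
\begin{equation}\label{eq:hbound}
|\partial^kh(s,v)|\le C_k\min\big(e^{2|v|},(1-s)^{-1}\big)^{k+1}.
\end{equation}
We also note that $\partial_vh=(\cosh v+s\sinh v)^{-2}\ge e^{-2|v|}$ and that $h(1,v)=(1-e^{-2v})/2$. The latter gives
\begin{equation}\label{eq:Mint}
\int_{-\rho}^{\rho}\Lambda h(1,wa)\,dw=\frac{M_N(\rho)}\kappa .
\end{equation}
From now on \eqref{eq:R} is in force, and $\zeta$ denotes a standard Gaussian variable. The letters $C,c$ denote positive constants that do not depend on $\epsilon$, $g$ or $N$.

\begin{Lemma}\label{lem:rows}
For fixed $R$, the function $\kappa\,[\Lambda h(s,wa)+w\,\E\,\partial_vh(s,w\zeta)]$ of $(s,w)$ is bounded in probability in $C^2([0,1]\times[-R,R])$.
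\end{Lemma}
\begin{proof}
Suppose that $F$, $F'$ and $F''$ grow at most exponentially. The pairs $(\xi_j,Z_{jj})$ are independent for different $j$, and the correlation within a pair is $O(N^{-1/2})$. Since $N^{-1}\sum_j(1-b_j)u_j^2=1$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\frac1{\sqrt N}\sum_ju_jF(a_j)=-\kappa\,\E F'(\zeta)+\frac1{\sqrt N}\sum_ju_jF(\xi_j)+O\Big(\frac{\kappa^2}{\sqrt N}\Big),
\end{equation}
with the error measured in root mean square. The sum on the right has mean zero, by balance, and bounded variance. Apply this to $F(x)=h(s,wx)$ and to its derivatives in $(s,w)$ up to order four. The function in the lemma then has bounded expected squared norm in the Sobolev space $H^4$, which embeds compactly in $C^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
(i) Apply \eqref{eq:taylor} to $F(x)=\sinh(2\rho x)/x$ and its $\rho$-derivatives. These are even in $x$, so $\E F'(\zeta)=0$. The Sobolev argument gives tightness in $C^2$, and the central limit theorem gives a Gaussian limit. The Hermite expansion $\cosh(2wx)=e^{2w^2}\sum_{k\geq0}(2w)^{2k}\mathrm{He}_{2k}(x)/(2k)!$ identifies the limit as \eqref{eq:M}, with $\zeta_k$ arising from $\sum_ju_j\mathrm{He}_{2k}(\xi_j)$.

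Bulinskaya's lemma \cite{AW} says that a $C^1$ process on a compact interval with uniformly bounded one-point densities almost surely has no multiple zero. It applies because $M(\rho)$ has positive variance for $\rho>0$. The covariance of $M'(w)$ and $M'(w')$ is $\|u\|_2^2e^{2w^2+2w'^2}(\cosh4ww'-1)\geq0$. Thus, for fixed $\rho$ and $\rho'\to\infty$,
\[
\E M(\rho)M(\rho')\le C_\rho e^{3\rho'^2},\qquad \E M(\rho')^2\ge c\,e^{8(\rho'-1)^2}.
\]
We can therefore choose $\rho_i\to\infty$ such that $M(\rho_i)$ has correlation at most $2^{-i}$ with each earlier $M(\rho_j)$. By Chebyshev's inequality, the proportion of positive values among $M(\rho_1),\dots,M(\rho_n)$ tends to $1/2$ in probability, and hence almost surely along a subsequence. So $M$ changes sign infinitely often.

(ii) Each $O\in\mathcal O$ commutes with $\Hvec$ and $\Sigma$, and $OZO^T$ has the law of $Z$. So $\tilde\Gvec$ has the law of $\Gvec$, and $\tilde\xi=O\xi$. Within each population we may realize $\tilde\xi_j$ as $\bar\xi+(S/S')(\xi_j'-\bar\xi')$. Here $\xi'$ is an independent copy of $\xi$, and $(\bar\xi,S)$ and $(\bar\xi',S')$ are the empirical means and standard deviations in that population. For the even functions $F$ above, $\E F'(\zeta)=0$ and $\E\zeta F'(\zeta)=\E F''(\zeta)$. Taylor's formula then gives
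\[
\frac1{\sqrt N}\sum_ju_jF(\tilde\xi_j)=\frac1{\sqrt N}\sum_ju_j\Big[F(\xi_j')+\tfrac12\E F''(\zeta)\,(\xi_j^2-\xi_j'^2)\Big]+o(1)
\]
in probability. Now $\frac12\E F''(\zeta)$ is the coefficient of $\mathrm{He}_2$ in $F$. Thus $\tilde M$ is given by \eqref{eq:M} with the same $\zeta_1$ and with independent copies of $\zeta_2,\zeta_3,\dots$. Given $M$, the value of $\tilde M$ at each of the countably many positive zeros of $M$ is a Gaussian of positive variance, and so it is almost surely nonzero.
\end{proof}

\section{A norm adapted to the random network}\label{sec:norm}
Put $D=N/\kappa^2$. With respect to $\|\cdot\|_2$, the functional $\Lambda$ has norm of order $\sqrt D$. An error that is small in root mean square can therefore have an unbounded effect as $N\to\infty$. However, the errors that the network actually produces are built from $W$ and from coordinatewise functions, and such vectors can hardly tell excitatory cells from inhibitory ones. The next statement makes this precise. Write $s_+=1-\kappa^{-3}$.

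\begin{Proposition}\label{prop:norm}
Fix $R$. With probability tending to one, there is a norm $\|\cdot\|_*$ on $\R^N$, with $c\|v\|_2\le\|v\|_*\le\sqrt D\|v\|_2$, such that the maps
\[
(s,w,r)\mapsto\Lambda h(s,wa+r),\qquad (s,w,r)\mapsto Bh(s,wa+r)
\]
and their first and second derivatives are bounded by $C$ for $0\le s\le s_+$, $|w|\le R$ and $\|r\|_*\le1/\kappa$. Here both $r$ and the values of the second map are measured in $\|\cdot\|_*$.
\end{Proposition}

The proof occupies this section. Fix $p=132$, so that eventually $N\ge\kappa^{2p}$. Fix a constant $K$ and a deterministic sequence of smooth functions $F_l:\R\times\R^4\to\R$, $l\geq1$, with
\begin{equation}\label{eq:adm}
|F_l(x,v)|+|\nabla_vF_l(x,v)|+|\nabla_v^2F_l(x,v)|\le Ke^{K|x|}(1+|v|)^{20}.
\end{equation}
They may depend on $\kappa$, and will be chosen at the end. For a 4-tuple $v$ of vectors we abbreviate $F_l(\xi,v)$ to $F_l(v)$. Operations on tuples act componentwise, and the norm of a tuple is the sum of the norms of its components. With probability tending to one,
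\begin{equation}\label{eq:good}
\|W\|_{\rm op}\le C,\qquad\|\Delta\One\|_6\le C\kappa,\qquad\max_j|a_j-\xi_j|\le1,\qquad\|e^{K|\xi|}\|_p\le C .
\end{equation}
We work on this event. The standard Gaussian and net estimates used here can be found in \cite{V}.

\subsection{Vectors computed by short programs}
For a positive integer $d$, let $[Wz]_d$ be the vector $Wz$ with each entry clipped at $\pm(D/d)^{1/(p-2)}\|\Sigma z\|_2$. A \emph{program} is a deterministic list of instructions that computes vectors $z_1=\One,z_2,\dots,z_n$. Each instruction does one of two things.
\begin{itemize}
\item It writes down a fixed vector in $\{0,\pm1\}^N$ with $k\ge1$ nonzero entries. The \emph{price} is $k\log(eN/k)$.
\item It applies to earlier vectors one of the operations
\[
Wz,\qquad z\pm z',\qquad z/\|z\|_2,\qquad l^{\pm1/2}z,\qquad[Wz]_l,\qquad F_l(z,z',z'',z'''),
\]
where $l$ is a positive integer and $0/0=0$. The price is $\log l$, or zero if there is no $l$.
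\end{itemize}
A program, and each vector that it computes, has \emph{level} $d$ if $n\log(2n)$ plus the total price is at most $\kappa^2d$. Levels are upper bounds, and we round them up to positive integers.

There are at most $e^{C\kappa^2d}$ programs of level $d$. Indeed, for large $C$, the sum of $e^{-C(\log2n+{\rm price})}$ over all choices of one instruction is at most $1/2$. Also, joining $l$ programs of levels $d_1,\dots,d_l$ gives a program of level
\begin{equation}\label{eq:join}
C(d_1+\dots+d_l)\log(2l),
\end{equation}
because $n\log n\le\sum n_i\log n_i+n\log l$ when $n=\sum n_i$.

\begin{Lemma}\label{lem:gauss}
With probability tending to one, the following hold for every $d$ and every program of level $d$.
\begin{enumerate}
\item[(a)] Each vector $z$ of the program satisfies
\[
\|[Wz]_d\|_p\le C\|z\|_2,\quad\|Wz-[Wz]_d\|_2\le C\sqrt{d/D}\,\|z\|_2,\quad\|Wz\|_p\le C(1+\sqrt d\,N^{-1/(2p)})\|z\|_2 .
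\]
\item[(b)] Let $z,z'$ be 4-tuples of vectors of the program with $\|z\|_2,\|z'\|_2\le d$. Put $v=Wz$, $y=[Wz']_d$, and $F=F_l$ with $\log l\le d$. If $X$ is any of the vectors
\[
F(v),\qquad F(v+y)-F(v),\qquad F(v+y)+F(v-y)-2F(v),
\]
then $|\Lambda X|\le C\sqrt d\,(\|X\|_2+1/d)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Fix a program of level $d$. We show that the probability that \eqref{eq:good} holds and the conclusion fails is at most $e^{-C'\kappa^2d}$, where $C'$ can be made as large as we like by increasing $C$. A union bound over programs and over $d$ then finishes the proof.

We first use the Gaussian conditioning argument of \cite{Bo,BM}. Apply the Gram--Schmidt process to $\Sigma z_1,\dots,\Sigma z_n$. Each new unit vector is determined by the images under $Z$ of the previous ones, and it is orthogonal to those previous vectors. Its own image is therefore a standard Gaussian vector independent of the past. When a step produces no new direction, we draw an auxiliary independent Gaussian vector. This gives an $N\times n$ matrix $\Xi$ of independent standard Gaussians, with first column $\xi$, such that
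\[
Wz_k=\Xi\gamma_k,\qquad|\gamma_k|=\|\Sigma z_k\|_2 ,
\]
where $|\cdot|$ is the Euclidean norm. The coefficients $\gamma_k\in\R^n$ are random, so we prove bounds that hold for all coefficients at once.

(a) Consider the norm $\Phi(x)=\inf\{\|y\|_p+\sqrt{D/d}\,\|e\|_2:x=y+e\}$. It has Euclidean Lipschitz constant at most $1/(\kappa\sqrt d)$, and $\E\Phi(\Xi\gamma)\le C$ for a fixed unit vector $\gamma$. Apply Gaussian concentration on a $1/2$-net of the unit sphere, which has at most $5^n$ points. With the required probability, $\Phi(\Xi\gamma)\le C|\gamma|$ for all $\gamma$.

Let $|\gamma|=1$, and write $\Xi\gamma=y+e$ with $\|y\|_p\le C$ and $\|e\|_2^2\le Cd/D$. Clip at the height $H=(D/d)^{1/(p-2)}$. The part removed is bounded by $|y|1_{|y|>H}+|e|$, whose squared $2$-norm is at most $CH^{2-p}+Cd/D\le Cd/D$. The part kept is bounded by $|y|+\min(|e|,H)$, and $\|\min(|e|,H)\|_p^p\le H^{p-2}\|e\|_2^2\le C$. This proves the first two bounds. The third follows from
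\begin{equation}\label{eq:2top}
\|e\|_p\le N^{1/2-1/p}\|e\|_2\le N^{-1/(2p)}\sqrt D\,\|e\|_2 .
\end{equation}

(b) If the entries of a fixed vector $X$ are permuted uniformly at random, then
\begin{equation}\label{eq:perm}
\mathbb P\big(|\Lambda X|>t\|X\|_2\big)\le2e^{-c\kappa^2t^2}.
\end{equation}
To see this, reveal the types of the cells that receive the entries, in order of decreasing $|X_i|$. The martingale increments of $u^TX$ are bounded by $C|X_i|$, and its mean is zero by balance. So \eqref{eq:perm} is Azuma's inequality.

Fix $l$ and one of the three forms. Then $X=X_\gamma$, where $\gamma\in\R^{8n}$ lists the coefficients of $Wz$ and $Wz'$, and $|\gamma|\le Cd$. The $i$th entry of $X_\gamma$ is a function of $\gamma$ and of the row $\Xi_i$, and this function does not depend on $i$. By \eqref{eq:adm}, its Lipschitz constant in $\gamma$ is at most $Ce^{K|\xi_i|}d^{20}(1+|\Xi_i|)^{21}$. Suppose that $\|e^{K|\xi|}\|_p\le C$ and that every column of $\Xi$ has $p$-norm at most $C\sqrt d$, as in (a). Then $\gamma\mapsto X_\gamma$ is Lipschitz for $\|\cdot\|_2$ with constant $L=(\kappa d)^C$. These two suppositions do not depend on the order of the rows. We condition on the unordered set of rows; their order is then uniformly random.

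For $j\geq0$, take a net of the set of $\gamma$ with mesh $2^{-j}/(dL)$. Since $n\log(\kappa^2d)\le n\log n+\kappa^2d\le2\kappa^2d$, it can be chosen with at most $e^{C\kappa^2d(j+1)}$ points. Apply \eqref{eq:perm}, with $t=C\sqrt{d(j+1)}$, to each $X_\gamma$ in net $0$, and to each difference $X_\gamma-X_{\gamma'}$ with $\gamma$ in net $j$ and $\gamma'$ in net $j-1$. Telescoping along the nearest net points to an arbitrary $\gamma$ gives
\[
|\Lambda X_\gamma|\le C\sqrt d\,(\|X_\gamma\|_2+1/d)+C\sum_{j\geq1}\sqrt{d(j+1)}\,2^{-j}/d .
\]
There are at most $e^d$ choices of $l$, which the union bound absorbs.
\end{proof}

\subsection{Definition of the norm}
We now fix a matrix $Z$ for which \eqref{eq:good} and Lemma \ref{lem:gauss} hold. Define
\[
\|v\|_*=\inf\Big\{\sum_j|t_j|\sqrt{d_j}\,\|z_j\|_2+\sqrt D\,\|e\|_2\ :\ v=\sum_jt_jWz_j+e\Big\},
\]
where the sums are finite, $t_j\in\R$, each $z_j$ has level $d_j\le D$, and $e\in\R^N$ is arbitrary. For $z$ of any level $d$ we have $\|Wz\|_*\le C\sqrt d\,\|z\|_2$; if $d>D$, take $e=Wz$. We treat the two maps of Proposition \ref{prop:norm} together by means of the seminorm
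\[
\tn{x}=\|Bx\|_*+|\Lambda x| .
\]

\begin{Lemma}\label{lem:basic}
(a) $\|v\|_p\le C\|v\|_*$ for all $v$. (b) $\|Bx\|_*\le C\sqrt d\,\|x\|_3$ if $x$ has level $d$. (c) $\tn x\le C\sqrt D\,\|x\|_{3/2}$ for all $x$.
\end{Lemma}
\begin{proof}
Part (a) follows from Lemma \ref{lem:gauss}(a) and \eqref{eq:2top}. For (b), the diagonal part of $B$ contributes at most $\kappa^{-1}\|\Delta x\|_2\le C\|x\|_3$, by H\"older's inequality and \eqref{eq:good}.

For (c), we have $|\Lambda x|\le C\sqrt D\|x\|_1$ and $\|x\|_3\le N^{1/3}\|x\|_{3/2}\le\sqrt D\|x\|_{3/2}$. It remains to bound $Wx$. Let $x_1^*\ge\dots\ge x_N^*$ be the absolute values of the entries of $x$, and put $x^*_{N+1}=0$. Then $x=\sum_k(x_k^*-x_{k+1}^*)z_k$, where $z_k$ records the signs of the $k$ largest entries and vanishes elsewhere. The vector $z_k$ has level $C(1+\kappa^{-2}k\log(eN/k))$. Using $D\geq\sqrt N$, we get
\[
\|Wz_k\|_*\le C\sqrt{k/N}+C\sqrt D\,(k/N)\sqrt{\log(eN/k)}\le C\sqrt D\,(k/N)^{3/4}.
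\]
Sum by parts and use $x_k^*\le(N/k)^{2/3}\|x\|_{3/2}$. This gives
$\|Wx\|_*\le C\sqrt D\,\|x\|_{3/2}\,N^{-1}\sum_k(N/k)^{11/12}$, and the last average is bounded.
\end{proof}

\begin{Lemma}\label{lem:diff}
In the setting of Lemma \ref{lem:gauss}(b), put $x=Wz'$ and $\Theta=(1+\|v\|_p+\|x\|_p)^{20}$. Then
\begin{align}
\tn{F(v+x)-F(v)}&\le C\Theta\sqrt d\,\|z'\|_2+C/\sqrt d,\label{eq:first}\\
\tn{F(v+x)+F(v-x)-2F(v)}&\le C\Theta\sqrt d\,\|z'\|_2\|x\|_p+C/\sqrt d.\label{eq:second}
\end{align}
\end{Lemma}
\begin{proof}
Write $x=y+e$ with $y=[Wz']_d$, and put $\Omega=e^{K|\xi|}(1+|v|+|x|)^{20}$. First replace $x$ by $y$ in the two differences. The resulting vectors have level $Cd$. They are bounded coordinatewise by $C\Omega|y|$ and $C\Omega|y||x|$ respectively. By H\"older's inequality and Lemma \ref{lem:gauss}(a), their $3$-norms are at most $C\Theta\|z'\|_2$ and $C\Theta\|z'\|_2\|x\|_p$. Lemmas \ref{lem:gauss}(b) and \ref{lem:basic}(b) now give the required bounds for these vectors.

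The errors made in the replacement are bounded coordinatewise by $C\Omega|e|$ and $C\Omega|e||x|$. Since $22/p=1/6$, their $3/2$-norms are at most $C\Theta\|e\|_2$ and $C\Theta\|e\|_2\|x\|_p$. Apply Lemma \ref{lem:basic}(c), together with $\sqrt D\|e\|_2\le C\sqrt d\|z'\|_2$.
\end{proof}

\subsection{Nonlinear functions on a ball}
A vector of bounded $*$-norm may combine a huge number of programs. Following Maurey \cite{Pi}, we replace it by a random sample of its terms. A sample of size $n$ has error of order $n^{-1/2}$ and carries a weight of order $n^{1/2}$, which is just too large. We gain the missing factor by the antithetic device of multilevel Monte Carlo \cite{Gi}: the first-order error cancels when a sample is compared with its two halves.

\begin{Lemma}\label{lem:ball}
If $v$ is a 4-tuple with $\|v\|_*\le K$, then $\tn{F_l(v)}\le C\log(2l)$ for every $l$.
\end{Lemma}
\begin{proof}
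We write the proof for $F=F_1$. For general $l$, multiply every level by $C\log(2l)$.

\emph{Step 1: sampling.} After normalizing the terms in the definition of the norm, we have
\[
v=\sum_jt_jWz_j+e,\qquad t_j\ge0,\qquad\sum_jt_j+\sqrt D\|e\|_2\le C .
\]
Here $z_j$ is a 4-tuple of level $Cd_j$, with $\|z_j\|_2=d_j^{-1/2}$ and $d_j\le D$. By Lemma \ref{lem:basic}(a) and H\"older's inequality, $\|F(v)-F(v-e)\|_{3/2}\le C\|e\|_2$. So, by Lemma \ref{lem:basic}(c), we may assume that $e=0$. Since $d_j\le N$, Lemma \ref{lem:gauss}(a) gives
\begin{equation}\label{eq:atom}
\|Wz_j\|_p\le Cd_j^{-1/(2p)}.
\end{equation}

For $k\ge0$ put $L_k=(k+1)2^k$. A \emph{$k$-sample} contains each index $j$ with $d_j\le L_k$ a number $n_j$ of times, where the $n_j$ are independent Poisson variables with means $2^kt_j/d_j$. Set
\[
z^{(k)}=2^{-k}\sum_{d_j\le L_k}n_jd_jz_j,\qquad v^{(k)}=Wz^{(k)},\qquad S=1+2^{-k}\sum_{d_j\le L_k}n_jd_j .
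\]
In this proof, $\E$ refers only to the sampling. There are finitely many indices, so $v^{(k)}\to v$ in all moments, and $\E F(v^{(k)})\to F(v)$. We will bound the increments of this sequence.

The $i$th cumulant of $S-1$ is $\sum t_j(d_j/2^k)^{i-1}\le C(k+1)^{i-1}$. Hence $\E S^i\le C_i(k+1)^{i-1}$ for all integers $i\geq1$. We have $\|z^{(k)}\|_2\le S$. By \eqref{eq:join}, $z^{(k)}$ has level $C2^kS\log(2^{k+1}S)$. This number is at least $2^kS$, and its mean is at most $CL_k$. In particular, for $k=0$, we have $\|v^{(0)}\|_p\le CS$, and Lemmas \ref{lem:gauss}(b) and \ref{lem:basic}(b) give $\E\tn{F(v^{(0)})}\le C$.

\emph{Step 2: doubling the sample.} Take two independent $k$-samples $z',z''$, with associated $S',S''$. Put $\bar z=(z'+z'')/2$ and $\tilde z=(z'-z'')/2$. Given the pooled sample, $\tilde z$ is the sum of its terms $2^{-k-1}d_jz_j$ with independent uniform signs. The sum of the squared $2$-norms of these terms is at most $2^{-k}(S'+S'')$. By \eqref{eq:atom}, the sum of the squared $p$-norms of their images under $W$ is at most $C(k+1)2^{-k/p}(S'+S'')$.

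In $L^2$ and in $L^p$, a sum with independent signs satisfies $(\E\|\sum\pm x_j\|^i)^{1/i}\le C_i(\sum\|x_j\|^2)^{1/2}$; this is the type 2 inequality combined with Kahane's inequality \cite{LT}. Hence, for each fixed $i$,
\[
(\E\|\tilde z\|_2^i)^{1/i}\le C_i(k+1)2^{-k/2},\qquad(\E\|W\tilde z\|_p^i)^{1/i}\le C_i(k+1)2^{-k/(2p)}.
\]
Also $\|\E v^{(k)}\|_p\le C$ by \eqref{eq:atom}. Jensen's inequality now shows that each moment of $\|v^{(k)}\|_p$, and so of $\|W\bar z\|_p$, is bounded uniformly in $k$. Both $W\bar z+W\tilde z$ and $W\bar z-W\tilde z$ have the law of $v^{(k)}$. Therefore \eqref{eq:second} and H\"older's inequality give
\begin{equation}\label{eq:double}
\tn{\E F(W\bar z)-\E F(v^{(k)})}\le C(k+1)^32^{-k/(2p)}.
\end{equation}

\emph{Step 3: admitting new indices.} The tuple $z^{(k+1)}$ has the law of $\bar z+\hat z$, where $\hat z$ is independent of $\bar z$ and comes from the indices with $L_k<d_j\le L_{k+1}$. Let $T_k$ be the sum of $t_j$ over these indices. The number $Q$ of terms in $\hat z$ is Poisson, with mean at most $2T_k/(k+1)$. We have $\|\hat z\|_2\le Q\,2^{-k}\sqrt{L_{k+1}}$, and $\|W\hat z\|_p\le CQ$ by \eqref{eq:atom}. The level of $\hat z$ is $C(1+Q)^2L_k$. Apply \eqref{eq:first} and average over $\bar z$ first. This gives
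\begin{equation}\label{eq:shell}
\tn{\E F(v^{(k+1)})-\E F(W\bar z)}\le C2^{-k}L_k\,\E[Q(1+Q)^{21}]+C2^{-k/2}\le CT_k+C2^{-k/2}.
\end{equation}
Since $\sum_kT_k\le C$, the sum of \eqref{eq:double} and \eqref{eq:shell} over all $k$ is at most $C$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:norm}]
The comparison of norms follows from the definition and Lemma \ref{lem:basic}(a). Let $\chi$ be a smooth compactly supported function with $\chi(x)=x$ on $[-1,1]$. Put $v_1=a-\xi$ and $v_2=\kappa r$, and let $v_3,v_4$ be directions of differentiation with $*$-norm at most one. By \eqref{eq:good}, $\|v_1\|_*\le C$ and $a=\xi+\chi(v_1)$.

Each derivative of $h(s,wa+r)$ of order at most two, evaluated in these directions, has the form $F_{s,w}(\xi,v)$. There are finitely many such families of functions. Each is a product of a power of $\xi+\chi(v_1)$, at most two factors $v_3,v_4$, and a partial derivative of $h$ at $(s,\,w(\xi+\chi(v_1))+v_2/\kappa)$. At this point, the minimum in \eqref{eq:hbound} is at most $Ce^{2R|\xi|}$ if $|v_2|\le\kappa$, and at most $\kappa^3\le|v_2|^3$ otherwise. We need derivatives of $h$ only up to order five. So $F_{s,w}$ and its gradient in $(s,w)$ satisfy \eqref{eq:adm}, with $K$ depending only on $R$.

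Let $(s_k,w_k)$ be $(s,w)$ rounded toward zero to multiples of $2^{-k}$. As the sequence $(F_l)$ we take all the functions $F_{s_0,w_0}$ and $2^k(F_{s_k,w_k}-F_{s_{k-1},w_{k-1}})$, listed in order of increasing $k$. After enlarging $K$, they satisfy \eqref{eq:adm}, and $\|v\|_*\le K$. Those of generation $k$ have index $l\le C4^k$. Telescoping and Lemma \ref{lem:ball} give $\tn{F_{s,w}(\xi,v)}\le C\sum_k2^{-k}(k+1)\le C$.
\end{proof}

\section{A stability-preserving reduced model}\label{sec:reduced}
\subsection{Collective variables}
We split the activity into a common part, a part along the row sums, and a remainder: $y=m\One+wa+r$. We measure the common part by
\[
q=\kappa^{-2}\int_0^m\cosh^2x\,dx=\kappa^{-2}\Big(\frac m2+\frac{\sinh2m}4\Big),
\]
and regard $s=\tanh m$ and $\ell=\kappa^{-2}m\cosh^2m$ as functions of $q$. Consider the system
\begin{equation}\label{eq:ext}
\begin{aligned}
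q'&=-\nu\ell+\Lambda h(s,wa+r),\\
w'&=-\nu w+s,\\
r'&=-\nu r+(1-s^2)\,Bh(s,wa+r).
\end{aligned}
\end{equation}
It involves no approximation. Indeed, by \eqref{eq:h} and $\Lambda\One=0$, in the coordinates $(y,m,w)$ it consists of Eqn.~\eqref{eq:y} and the two filters
\[
m'=-\nu m+\kappa^2\Lambda\tanh y,\qquad w'=-\nu w+\tanh m .
\]
Each filter has exactly one response to a bounded input that is bounded for all positive and negative times. So a periodic solution of \eqref{eq:ext} gives a periodic solution of \eqref{eq:y} with the same minimal period. The monodromy matrix is block triangular. Hence the two solutions have the same Floquet multipliers, apart from two extra multipliers in $(0,1)$ that come from the filters.

When $q>0$ and $\kappa$ is large, $s$ is close to $1$. Since $\E\,\partial_vh(1,w\zeta)=e^{2w^2}$, Lemma \ref{lem:rows} suggests the limiting system
\begin{equation}\label{eq:lim}
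q'=-V'(w),\qquad w'=1,\qquad\text{where }V(w)=\tfrac14(e^{2w^2}-1).
\end{equation}
Its orbits in $q\geq0$ are the arcs $q+V(w)=V(\rho)$, which run from $w=-\rho$ to $w=\rho$. Thus every amplitude is neutral at leading order. We will see that $M_N$ is the Melnikov function \cite{GH} that selects among them.

\subsection{The half-turn map}
Fix a compact interval $I'\subset(0,\infty)$ that contains $I$ in its interior. Use polar coordinates $w=-\rho\cos\theta$, $q=\rho\sin\theta$. Choose $R$ so that the arcs with amplitudes in $I'$ lie in $1/R<\rho<R$, and let $\eta>0$. By Lemma \ref{lem:rows}, Theorem \ref{thm:limit}(i) and Proposition \ref{prop:norm}, there is an event of probability eventually at least $1-\eta$ on which the proposition holds, the function in Lemma \ref{lem:rows} has $C^2$ norm at most $C$, and
\begin{equation}\label{eq:nondeg}
\|M_N\|_{C^2(I')}\le C,\qquad|M_N|+|M_N'|\ge c\ \text{ on }I',\qquad|M_N(\rho_0)|\ge c .
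\end{equation}
We work on this event. From here on the argument is deterministic, and constants may depend on $\eta$. We write $O_1(\cdot)$ for a bound on a function and on its first derivatives in $(\rho,r)$, where vectors are measured in $\|\cdot\|_*$.

Start \eqref{eq:ext} at $\theta=0$ with data $(\rho,r)$, and follow it until $\theta=\pi$. Let $T=T(\rho,r)$ be the time taken. The system is odd, so we may change the sign of all variables to return to $\theta=0$. This defines the \emph{half-turn map} $\Pi=(\Pi_1,\Pi_2)$, whose square is the Poincar\'e map. Put $\mathcal M=M_N/V'$.

\begin{Lemma}\label{lem:map}
For large $\kappa$, the map $\Pi$ is defined for $\rho\in I'$ and $\|r\|_*\le1/(2\kappa)$, and
\[
\Pi_1=\Psi(\rho,r)+O_1(\delta+\nu\log\kappa),\qquad\Pi_2=-e^{-\nu T}r+O_1(\delta).
\]
Here $T=2\rho+o(1)$ is bounded in $C^1$, the function $\Psi$ is bounded in $C^2$, and
\begin{equation}\label{eq:Psi}
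\Psi(\rho,0)=\rho+\mathcal M(\rho)/\kappa+O_1(\kappa^{-2}).
\end{equation}
\end{Lemma}
\begin{proof}
We work in the region $1/R\le\rho\le R$, $0\le\theta\le\pi$, $\|r\|_*\le1/\kappa$, and take derivatives at fixed $\theta$. Put
\[
\omega(\theta)=(1+\kappa^2\sin\theta)^{-1},\qquad\text{so that }\int_0^\pi\omega\,d\theta=O(\delta).
\]
Since $\cosh^2m$ is comparable to $1+\kappa^2q$, the quantity $1-s^2$ is comparable to $\omega$. In particular $s\le s_+$. Moreover $\partial_\rho s=\kappa^2(1-s^2)^2\sin\theta=O(\omega)$, and $d\ell/dq=1+2m\tanh m=O(\log\kappa)$. Thus
\begin{equation}\label{eq:sat}
s_+-s=O_1(\omega),\qquad1-s^2=O_1(\omega),\qquad\ell=O_1(\log\kappa).
\end{equation}

We compare \eqref{eq:ext} with the \emph{frozen system}
\[
q'=\Lambda h(s_+,wa+r),\qquad w'=s_+,\qquad r'=0 .
\]
By Proposition \ref{prop:norm}, its right-hand side is bounded in $C^2$. By the same proposition and \eqref{eq:sat}, the $q$ and $w$ components of the two systems differ by $O_1(\omega+\nu\log\kappa)$. Lemma \ref{lem:rows} and the proposition also give
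\[
\Lambda h(s,wa+r)=-w\,\E\,\partial_vh(s,w\zeta)+O(1/\kappa),
\]
and the expectation is at least $c$. Hence, in both systems,
\[
\rho\,\theta'=q'\cos\theta+w'\sin\theta\ge c\cos^2\theta+\sin\theta-o(1).
\]
So $\theta'$ is bounded above and below by positive constants, and we can use $\theta$ as the independent variable. The resulting equations for $\rho$, $r$ and $\tau$ have right-hand sides bounded in $C^1$, and in $C^2$ for the frozen system. By Gronwall's inequality, the solutions obey the same bounds as functions of the initial data.

Variation of constants in the last line of \eqref{eq:ext}, with \eqref{eq:sat}, gives
\begin{equation}\label{eq:r}
r(\theta)=e^{-\nu\tau(\theta)}r(0)+O_1(\delta).
\end{equation}
This proves the formula for $\Pi_2$. It also shows that $r(\theta)-r(0)=O_1(\nu+\delta)$. We now apply Gronwall's inequality to the difference of the two $\rho$-equations, and to the difference of their variational equations, using the $C^2$ bound for the frozen system. The two values of $\rho(\theta)$ differ by $O_1(\delta+\nu\log\kappa)$. Let $\Psi(\rho,r)$ be the value of $\rho(\pi)$ in the frozen system. This proves the formula for $\Pi_1$.

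The frozen system is within $O(1/\kappa)$ of \eqref{eq:lim}. Together with \eqref{eq:r}, this shows that the solutions never reach the radial boundary of the region or the sphere $\|r\|_*=1/\kappa$. The estimates are therefore valid up to $\theta=\pi$. Since $w'=1+O(\omega+\nu)$, we have
\begin{equation}\label{eq:tri}
w(\tau)=-\rho(0)+\tau+o(1)\qquad(0\le\tau\le T),
\end{equation}
and hence $T=2\rho(0)+o(1)$.

Finally, when $r=0$, the frozen system conserves $q+U(w)$, where $U(w)=-s_+^{-1}\int_0^w\Lambda h(s_+,xa)\,dx$. By Lemma \ref{lem:rows}, $U-V=O(1/\kappa)$ in $C^2$. Conservation gives $U(\Psi)=U(-\rho)$. So, by \eqref{eq:Mint},
\[
(\Psi-\rho)\int_0^1U'\big(\rho+x(\Psi-\rho)\big)\,dx=U(-\rho)-U(\rho)=M_N(\rho)/\kappa+O_1(\kappa^{-3}).
\]
The integral is bounded below and bounded in $C^1$, so $\Psi-\rho=O_1(1/\kappa)$. The integral is therefore $V'(\rho)+O_1(1/\kappa)$, and \eqref{eq:Psi} follows.
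\end{proof}

\section{Solution families in the random network}\label{sec:orbits}
We now prove Theorem \ref{thm:orbits} on the event fixed above. This suffices, since $\eta$ was arbitrary. Recall that $\delta+\nu\log\kappa=o(1/\kappa)$. By \eqref{eq:nondeg}, each zero $\rho_*\in I$ of $M_N$ is the center of an interval $J\subset I'$, of length bounded below, on which $\mathcal M'$ has the sign of $M_N'(\rho_*)$ and $|\mathcal M'|\ge c$.

\subsection{Existence and shape}
Fix $\rho\in I'$. By Lemma \ref{lem:map}, the map $r\mapsto\frac12(r+\Pi_2(\rho,r))$ has Lipschitz constant $O(\nu+\delta)$ and is $O(\delta)$ at $r=0$. It therefore has a unique fixed point $\bar r(\rho)$ in the ball of radius $1/(2\kappa)$. Implicit differentiation gives $\bar r=O_1(\delta)$. Consequently
\[
\kappa\big(\Pi_1(\rho,\bar r(\rho))-\rho\big)=\mathcal M(\rho)+o(1)\quad\text{in }C^1(I').
\]
So $\Pi$ has exactly one fixed point with $\rho\in J$, and there $\rho=\rho_*+o(1)$.

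The fixed point gives a solution of \eqref{eq:ext} that changes sign after time $T$. Its minimal period is $2T$, because $\theta$ is increasing. In the original time this is $2\nu T=(4\rho_*+o(1))\nu$. The descriptions of $r$ and $w$ follow from \eqref{eq:r} and \eqref{eq:tri}. This proves (i).

\subsection{Unstable orbits}
At the fixed point, Lemma \ref{lem:map} gives the block form
\[
d\Pi=\begin{pmatrix}1+(\mathcal M'(\rho_*)+o(1))/\kappa&O(1)\\ O(\delta)&-\mathrm{Id}+o(1)\end{pmatrix}.
\]
For real $x\in[1,2]$, the lower right block of $d\Pi-x$ has a bounded inverse. Its Schur complement is the scalar $1-x+(\mathcal M'(\rho_*)+o(1))/\kappa$, which is continuous in $x$. If $M_N'(\rho_*)>0$, this is positive at $x=1$ and negative at $x=2$. So $d\Pi$ has an eigenvalue greater than one, which proves (ii).

\subsection{Stable orbits and their basins}
Now assume \eqref{eq:S}, so that $\delta=o(\nu)$, and let $M_N'(\rho_*)<0$. Put $r_0=C_1\delta/(\kappa\nu)$, with $C_1$ a large constant. Then $\delta=o(r_0)$ and $r_0=o(1/\kappa)$. Consider the tube
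\[
\mathcal T=\{(\rho,r):\rho\in I',\ \|r-\bar r(\rho)\|_*\le r_0\}.
\]
On $\mathcal T$, Lemma \ref{lem:map} gives
\begin{equation}\label{eq:drift}
\Pi_1=\rho+(\mathcal M(\rho)+o(1))/\kappa,
\end{equation}
and $\partial_r\Pi_2$ has norm at most $1-c\nu$. As long as $\Pi_1\in I'$, it follows that
\[
\|\Pi_2-\bar r(\Pi_1)\|_*\le\|\Pi_2-\bar r(\rho)\|_*+\|\bar r(\rho)-\bar r(\Pi_1)\|_*\le(1-c\nu)r_0+C\delta/\kappa\le r_0 .
\]
Near the ends of $J$ the drift \eqref{eq:drift} points inward. Hence $\Pi$ maps the part $\mathcal T_J$ of the tube over $J$ into itself.

The remainder $r$ acts on the amplitude with strength of order one, while the amplitude relaxes only at the rate $1/\kappa$. However, $r$ changes sign at each half-turn, so its effects nearly cancel. To use this, let $\lambda(\rho)=\partial_r\Psi(\rho,0)$. This linear functional is bounded and Lipschitz in $\rho$. At a point of $\mathcal T_J$, the derivative $d\Pi$ maps a tangent vector $(\alpha,\gamma)\in\R\times\R^N$ to
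\begin{align*}
\alpha_+&=(1+\mathcal M'(\rho)/\kappa)\,\alpha+\lambda(\rho)\gamma+o(1/\kappa)\,(|\alpha|+\|\gamma\|_*),\\
\gamma_+&=-e^{-\nu T}\gamma+o(\nu)\,(|\alpha|+\|\gamma\|_*).
\end{align*}
Put $\hat\alpha=\alpha+\frac12\lambda(\rho)\gamma$ and $\hat\alpha_+=\alpha_++\frac12\lambda(\Pi_1)\gamma_+$. Since $\Pi_1-\rho=O(1/\kappa)$ and $\nu=o(1/\kappa)$,
\[
\hat\alpha_+=\Big(1+\frac{\mathcal M'(\rho)+o(1)}\kappa\Big)\hat\alpha+O(1/\kappa)\,\|\gamma\|_* .
\]
Define the length of a tangent vector at $(\rho,r)$ to be $\max(|\hat\alpha|,C_2\|\gamma\|_*)$, with $C_2$ a large constant. On $J$ we have $\mathcal M'\le-c$. So a vector of length one is mapped to a vector with
\[
|\hat\alpha_+|\le1-\frac c{2\kappa},\qquad C_2\|\gamma_+\|_*\le e^{-\nu T}+o(\nu).
\]
Thus $d\Pi$ multiplies lengths by at most $e^{-\nu T}+o(\nu)$ throughout $\mathcal T_J$. At the fixed point, this bounds the spectral radius of $d\Pi$. A half-turn lasts $\nu T$ in the original time, so the nontrivial Floquet exponents have real part at most $-1+o(1)$. This proves (iii).

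Any point of $\mathcal T_J$ can be joined to the fixed point by a path of finite length in $\mathcal T_J$. Iterating $\Pi$ shrinks the length of this path to zero. So all of $\mathcal T_J$ is attracted to the fixed point.

Finally, take an initial state as in (iv). We represent it by $m=\frac12\log(2\kappa^2(e^{2\rho_0^2}-1))$, $w=0$, and a remainder $r$ of Euclidean norm at most $\epsilon$. Then $\theta=\pi/2$, $q=V(\rho_0)+o(1)$ and $\|r\|_*\le\epsilon/\kappa=O(\delta)$. The estimates in the proof of Lemma \ref{lem:map} apply on $[\pi/2,\pi]$. The solution reaches $\theta=\pi$ with $\rho=\rho_0+o(1)$ and $\|r\|_*=O(\delta)$, so after the change of sign it lies in $\mathcal T$. By hypothesis, $\mathcal M$ points toward $\rho_*$ on the whole segment from $\rho_0$ to $\rho_*$; in particular $M_N'(\rho_*)<0$. By \eqref{eq:nondeg}, $|\mathcal M|\ge c$ on the part of this segment outside $J$. So \eqref{eq:drift} brings the iterates into $\mathcal T_J$ after $O(\kappa)$ half-turns. This proves (iv), and completes the proof of Theorem \ref{thm:orbits}. \qed

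\subsection{Counting the orbits}
\begin{proof}[Proof of Theorem \ref{thm:many}]
By Theorem \ref{thm:limit}(i), $M$ almost surely has infinitely many positive zeros, and their slopes alternate in sign. Choose $I$ so that, with probability greater than $1-\eta/2$, its interior contains at least $k$ zeros with negative slope. This is an open condition in $C^2(I)$.

If the theorem were false, it would fail along a sequence with $\epsilon\to0$, $g=\epsilon^{-\beta}$ and $N\ge\epsilon^{-300}$. Such a sequence satisfies \eqref{eq:R} and \eqref{eq:S}. Along it, $M_N$ eventually has $k$ zeros in $I$ with negative slope, with probability greater than $1-\eta/2$. Theorem \ref{thm:orbits} gives a stable orbit for each. The gaps between zeros are bounded below in probability, by \eqref{eq:nondeg}, so the periods are distinct with probability tending to one. This is a contradiction.
\end{proof}

\section{Discussion}
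We have shown that a large balanced network with reduced self-coupling and weak Gaussian disorder typically has many stable rhythms, provided that the gain lies in the window given by \eqref{eq:R} and \eqref{eq:S}. These rhythms can be computed from the cell types and the row sums alone. The level of a synchronous initial state selects among them. Two networks with the same parameters have different rhythms, however large they are.

\subsection*{Role of the mean connectivity and of the disorder}
The rank-one part of $\Hvec$ turns a difference between the two populations into a common input. Reduced self-coupling turns common activity back into such a difference. The second effect has size $1/\sqrt N$, but the first amplifies it by $\sqrt N$. Together they produce the term $-\kappa\,\E F'(\zeta)$ in \eqref{eq:taylor}, which is the restoring force of the oscillator \eqref{eq:lim}. The change to the diagonal introduced in \cite{BKS} therefore remains decisive as $N\to\infty$ at fixed gain. If $b_E=b_I=1$ this force is absent, and our results do not apply.

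The mean connectivity does not destabilize the rest state in our window. By the calculation in \cite{BKS}, the eigenvalues of $g\Hvec/\sqrt N$ have real parts $O(g/\sqrt N)=o(1)$. It is the disorder that maintains the oscillation, changing its amplitude by $\mathcal M(\rho)/\kappa$ in each half-turn. Condition \eqref{eq:R} says that this outweighs the leak. In turn, the oscillation saturates the cells, so that $\sech^2m$ has time average $O(\delta)$. Condition \eqref{eq:S} says that the random coupling, reduced by this factor, is weaker than the leak.

Theorem \ref{thm:limit}(ii) gives a reason, in terms of symmetry, for the observation in \cite{BKS} that the spectrum says little about these networks. The matrix $\Hvec$ commutes with the whole group $\mathcal O$, and conjugation by this group preserves every spectral quantity. The nonlinearity respects only the permutations in $\mathcal O$, and the periods depend on row sum statistics that are invariant only under permutations.

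\subsection*{Relationship to other work}
The separation of a common mode from the deviations of individual cells goes back to del Molino et al.\ \cite{dM}. They found synchronized oscillations when the row sums are tuned to vanish, and they observed numerically that networks with equal eigenvalues can behave differently. In our setting the row sums are untuned, and they are what sustains the rhythm. Hayakawa and Fukai \cite{HF} developed a formal mean field theory for balanced networks with full self-coupling. They noted that untuned row sums give each cell a common waveform with a random amplitude, as in Theorem \ref{thm:orbits}(i), and they reported transitions to coherent states that depend on the realization. Landau and Sompolinsky \cite{LS} studied coherent chaos in a related model. Sherf et al.\ \cite{Sh} recently derived a mean field theory for connectivity motifs which retains the collective effect of a removed diagonal. These works rely on formal calculation and simulation. Our theorems give stable orbits of the finite network, with probability close to one and uniformly in large $N$.

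It is known that a strong periodic input can suppress chaos \cite{RAS}; here the network generates the periodic drive itself. Limit cycles of randomly perturbed planar centers have been counted through the zeros of a random Melnikov function in \cite{KLN}. The conditioning in Lemma \ref{lem:gauss} is standard in the analysis of iterative algorithms \cite{Bo,BM}, and non-asymptotic versions appear in \cite{LW,Re}. Those results follow a given iteration for a controlled number of steps. To prove stability we needed estimates on a whole ball of states, which Proposition \ref{prop:norm} supplies.

\subsection*{Future directions}
Our results do not characterize the dynamics completely. We have not shown that these orbits are the only attractors, and chaos may coexist with them. The threshold $\epsilon_0$ is not explicit, and the theorems do not cover the value $\epsilon=1$ used in the simulations of \cite{BKS}. For $g\gg\epsilon^{-3}$ the orbits still exist, by Theorem \ref{thm:orbits}. We expect them to be unstable there, but have not proved it. For $\epsilon^{-1}\ll g\ll\epsilon^{-2}$, the rapid growth of $M$ suggests that stable orbits exist at amplitudes of order $\sqrt{\log(1/\epsilon)}$. Proving this would require versions of Lemmas \ref{lem:rows} and \ref{lem:map} and of Proposition \ref{prop:norm} on growing intervals. It would also be of interest to treat sparse or non-Gaussian weights, and the clustered networks of \cite{PB}.

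\end{document}
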